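# What Accuracy Gives Away: Tight Ghost-Query Floors for Graph Unlearning in the Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A deleted node's label can often be recovered by submitting its old friend list to the unlearned model. A recent study found that this *ghost query* succeeds about equally against seven releases. Its mechanism-independent floor, however, assumes that the attacker can read the retained features. We determine the floor for an attacker who cannot. We work in the sparse two-community contextual block model, with users of a fixed degree and graph size tending to infinity, and we allow any stateless model.

Suppose retraining gives test accuracy $a$ with high probability. Then, under every unlearning mechanism, reconstruction accuracy plus post-deletion membership advantage is at least an explicit value $\Psi(a)$, up to arbitrarily small error. The attack uses queries and labeled held-out users, in numbers independent of the graph size. A one-layer network trained on the retained labels attains every point of this frontier.

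The held-out users matter. For a model that removes a fraction $\eta$ of the profile-only error, one query always gives advantage $\eta$ under exact retraining. When homophily $\gamma$ satisfies $|\gamma|\le1/2$ and $\gamma^2\times$ degree is large, we construct a model for which even white-box access gives essentially no more. With held-out users, the unavoidable advantage is of order $\eta/\sqrt{\eta+\gamma^2}$, which can be as large as $\sqrt\eta$.

## 1 Introduction

A graph model classifies a new user from her profile and her friends. After exact unlearning, a deleted user is statistically one more new user. Her friend list therefore remains a useful input, and someone who archived it can ask the model about her.

*Beyond Membership* (Anonymous, 2027), which we call the source, turns this observation into an audit. It proves a tradeoff between membership and reconstruction for ridge regression under deletion of supervision. It also proves a reconstruction floor under full node deletion, for an attacker who reads the neighbors' features. Its main experiments use a more restricted attacker, who holds a friend list and makes one query. Across seven releases, that attacker's accuracy barely changes.

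Neither theorem says whether this is necessary. A provider may keep the retained data private and design its model to resist ghost queries. For example, it can defeat the source's blank-profile query at no cost by answering randomly on blank profiles. How far can such a provider go?

We answer this exactly in the block model. Let $s$ be the signal-to-noise ratio of a profile and $\Phi$ the Gaussian distribution function. Against an attacker with enough queries and labeled examples, the frontier at test accuracy $a$ is

$$
a_{\rm rec}+\mathrm{Adv}_{\rm MIA}\;=\;\Phi\Big(\sqrt{\Phi^{-1}(a)^2-s^2}\Big)+O(|\gamma|).
$$

Reconstruction can be pushed below this value only by giving up accuracy or by making the deletion detectable. We also give a variational formula for the frontier that has no $O(|\gamma|)$ error.

**Contributions.**

1. **An exact frontier for all stateless models.** One query-only attack works against every accurate learner and every unlearning mechanism. A simple construction matches it (Theorem 2).
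2. **The limit of the source's attacker.** One query with a synthetic profile gives a floor linear in the accuracy gain. When $|\gamma|\le1/2$ and $\gamma^2\times$ degree is large, a model built from decoy labelings meets that floor even against white-box attackers who hold only the friend list (Theorem 1).
3. **The gap between the two.** For $|\gamma|\le1/2$ we evaluate the frontier up to constants at every degree, and in closed form as $\gamma\to0$ (Proposition 1). Labeled examples and repeated queries together can raise the floor from $\eta$ to order $\sqrt\eta$.

## 2 Related works

**Inference without participation.** Dwork & Naor (2010) show that useful releases enable disclosure given suitable side information. Jayaraman & Evans (2022) and Olatunji et al. (2023) compare attribute attacks with imputation. Liao et al. (2021) bound the tradeoff between task accuracy and inference of a sensitive attribute from node representations. Here the secret is the task label, and the attacker chooses the model's inputs.

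**Limits of unlearning.** Golatkar et al. (2020) observe that aggressive forgetting can draw attention to the forgotten data. Gaur & Sharma (2026) report structural leakage even after retraining. Maßny et al. (2026) protect a deleted record by redacting correlated records. We leave the retained data intact and optimize over the served model.

**Simulating a distribution for a given test.** Our attack uses the boosting argument of Trevisan et al. (2009), developed further in multicalibration (Hébert-Johnson et al., 2018) and outcome indistinguishability (Dwork et al., 2021). Fooling both a given model and the simulator's own Bayes rule follows Gopalan et al. (2023). Closest in technique, Marcussen et al. (2025) combine multicalibration with a hybrid argument to characterize the distinguishability of product distributions. The analysis of our decoy model uses soft covering (Han & Verdú, 1993; Cuff, 2013). These tools are not ours.

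**Gap.** We know of no earlier result that determines the least ghost-query leakage compatible with a given accuracy, or shows how it depends on the attacker's examples.

## 3 Theoretical analysis

### 3.1 Preliminaries and threat model

**Data.** The retained graph has a set $V$ of $N$ nodes with independent uniform labels $y_u\in\{\pm1\}$. Its features and edges follow the contextual block model. Given these data, *users* $(Y,x,S)$ are drawn independently:

- The label $Y$ is uniform on $\{\pm1\}$.
- The profile is $x=\mu Yv_\star+\mathcal N(0,\nu^2I)$, where $\|v_\star\|=1$.
- Independently of $x$ given $Y$, the friend list $S=(u_1,\dots,u_D)$ has i.i.d. entries with probabilities proportional to $1+\gamma Yy_u$.

Up to $o(1)$ in total variation, this is the source's Definition 1 with edge probabilities of order $1/N$, conditioned on the users having degree $D$. We fix $D\ge1$, $0<|\gamma|<1$ and $\mu,\nu>0$. Every $o(1)$ refers to $N\to\infty$. Write

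$$
s=\mu/\nu,\qquad g=|\gamma|,\qquad \kappa=g\sqrt D,\qquad \xi=\langle x,v_\star\rangle/\nu .
$$

The best profile-only rule is $\operatorname{sign}\xi$, with error $e_0=\Phi(-s)$.

**Learner and deletion.** A *model* is a possibly randomized map $f(x,S)\in\{\pm1\}$ that keeps no state between queries. This includes any GNN evaluated after inserting a node into the retained graph.

A learner produces $f^0$ from the retained data. It is *$a$-accurate* if, for every $\delta>0$, the accuracy of $f^0$ on a fresh user is at least $a-\delta$ with probability $1-o(1)$. Let $a_{\max}$ be the limiting Bayes accuracy. We assume $\Phi(s)<a\le a_{\max}$ and define the *gain*

$$
\eta=\frac{a-\Phi(s)}{e_0}\in(0,1).
$$

An unlearning mechanism produces a release $f^1$ from the retained data and the deleted user's record, in any way at all. Exact retraining releases $f^0$. Our lower bounds allow any amount of supervision. Our constructions use the retained labels.

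**Reconstruction game.** The attacker knows $V$, the distribution's parameters and the deleted user's list $S$. It holds $k$ *anchors*, which are complete records of independent users held out of training. It makes at most $q$ adaptive queries to $f^1$ and does not see the retained data. Its best probability of guessing $Y$ is $a_{\rm rec}$. The source's ghost query has $k=0$ and $q=1$.

**Membership game.** The auditor has the same resources and also knows $Y$. Its advantage $\mathrm{Adv}_{\rm MIA}$ is the largest difference between its acceptance probabilities on $f^0$ and on $f^1$. This is the post-deletion comparison used in the source's experimental audit. It equals zero under exact retraining.

**Lemma 1 (Hiding is detectable).** *If an attacker has accuracy $r$ against $f^0$, then $a_{\rm rec}+\mathrm{Adv}_{\rm MIA}\ge r$ with the same resources.*

*Proof.* The auditor runs the attacker and accepts when the guess equals $Y$. It accepts $f^0$ with probability $r$ and $f^1$ with probability at most $a_{\rm rec}$. ∎

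### 3.2 The floor for one query or one friend list

**Theorem 1 (Linear floor).**

*(i) For every $a$-accurate learner and every mechanism, one query and no anchors give*
$$a_{\rm rec}+\mathrm{Adv}_{\rm MIA}\ge\tfrac12(1+\eta)-o(1).$$

*For the remaining parts, let $g\le1/2$ and $\kappa\ge\kappa_0(s,\eta)$. The constant $C$ depends only on $s$.*

*(ii) There is an $a$-accurate learner such that, under exact retraining, every attacker without anchors satisfies*
$$2a_{\rm rec}-1\le\eta+C\,\frac{\log\kappa}{\kappa}+o(1).$$
*This holds even if the attacker receives the entire model.*

*(iii) There is an $a$-accurate learner such that, under exact retraining and for all fixed $k$ and $q$,*
$$2a_{\rm rec}-1\le q\eta\,(1+C/\kappa)+o(1).$$

The model in (ii) stores the true labeling among $e^{\Theta(\kappa^2)}$ random decoys. It uses a friend list only when one labeling fits that list better than a decoy plausibly could. Otherwise it follows the profile. On almost all the lists that it ignores, the decoys also hide the label from someone who inspects every parameter.

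### 3.3 The exact frontier with anchors

Anchors let the attacker find out which of the model's responses reflect real users. The resulting floor is governed by a one-dimensional problem.

**Definition 1 (Score experiment).** Let $\pi$ be a mean-zero law on $[-g,g]$. Given a uniform label $Y$, draw $m_1,\dots,m_D$ independently from $(1+Ym)\pi(dm)$. Let $R(\pi)$ be the Bayes accuracy for $Y$ from these scores. Let $T(\pi)$ be the Bayes accuracy from the scores and an independent profile. Define

$$
\Psi(a)=\min\{R(\pi):T(\pi)\ge a\}.
$$

The set of such laws is weakly compact, and $R$ and $T$ are continuous. Hence the minimum is attained, and $\Psi$ is nondecreasing and left-continuous. The uniform law $\pi_{\max}$ on $\{\pm g\}$ corresponds to seeing the friends' labels, so $T(\pi_{\max})=a_{\max}$.

**Theorem 2 (Accuracy–exposure frontier).**

*(i) For every $\varepsilon\in(0,1)$ there is one attacker, using*
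$$k=O\big((1+\gamma^2D)\,\varepsilon^{-6}\big)\ \text{anchors}\qquad\text{and}\qquad q=O\big(k^2D^3\varepsilon^{-4}\big)\ \text{queries},$$
*that establishes, for every $a$-accurate learner and every mechanism,*
$$a_{\rm rec}+\mathrm{Adv}_{\rm MIA}\ge\Psi(a-\varepsilon)-\varepsilon-o(1).$$
*The implied constants depend only on a lower bound on $1-g$.*

*(ii) For every $t\in[0,\Psi(a)-\frac12]$ there are an $a$-accurate learner and a mechanism with*
$$\mathrm{Adv}_{\rm MIA}\le t+o(1),\qquad a_{\rm rec}\le\Psi(a)-t+o(1).$$
*Both bounds hold with white-box access and any fixed number of anchors. The release is also $a$-accurate. The model is a one-layer network that sums scalar scores over friends.*

Thus no architecture offers a better tradeoff than one noisy score per node. The attack in (i) learns a score for each node, computed on demand through queries. It adjusts these scores until the model is about as accurate on users simulated from them as it is on real users. The scores must then be informative enough to account for that accuracy.

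**Proposition 1 (Evaluating the frontier).** *Let $g\le1/2$ and $\Phi(s)<a\le a_{\max}$.*

*(i) With constants depending only on $s$,*
$$2\Psi(a)-1\;\asymp\;\frac{\eta}{\sqrt{\eta+\gamma^2}}.$$

*(ii) With a constant depending only on $s$ and $a$,*
$$\Psi(a)=\Phi\Big(\sqrt{\Phi^{-1}(a)^2-s^2}\Big)+O(g).$$

| | One query | Sufficiently many queries |
|---|---|---|
| **No anchors** | $\eta$ | $\eta$, even white-box |
| **Sufficiently many anchors** | $\eta$ | $\asymp\eta/\sqrt{\eta+\gamma^2}$ |

Table 1: The least achievable value of $2(a_{\rm rec}+\mathrm{Adv}_{\rm MIA})-1$ at gain $\eta$, for $g\le1/2$ and large $\kappa$. Error terms are in the theorems.

## 4 The frontier in numbers

Take $s=0.5$, so profiles alone give accuracy $0.691$. Table 2 evaluates both floors in the limit $\gamma\to0$, $\kappa\to\infty$. These are values of the formulas, not measurements.

| Test accuracy $a$ | Floor without anchors | Floor with anchors |
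|---|---|---|
| 0.70 | 0.514 | 0.563 |
| 0.75 | 0.595 | 0.675 |
| 0.90 | 0.838 | 0.881 |

Table 2: Unavoidable reconstruction accuracy under exact retraining.

In the first row, the graph adds less than one point of test accuracy. It nevertheless forces more than six points of reconstruction above chance. In the same limit, the source's structural floor tends to $1$. Keeping the retained data private therefore helps, and the table shows exactly how much it can help.

## 5 Conclusion

In the block model, the least exposure of a deleted label is set by the accuracy that the service delivers. A mechanism can go below $\Psi(a)$ only by raising membership advantage by the same amount. An audit limited to one query, or to the deleted user's friend list, can see an advantage of about $\eta$ where an attacker with anchors obtains order $\sqrt\eta$. Reconstruction audits should therefore report both their queries and their labeled examples.

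## 6 AI use statement

This paper was written by an AI model. No experiments were run, and the proofs have not been independently checked.

## A Proofs and extended discussion

### A.1 Standard facts and the planted law

We use the Berry–Esseen theorem in the following form. Suppose independent summands each lie within $b$ of their means, and their sum has variance $\sigma^2$. Then the distribution function of the sum is within $Cb/\sigma$ of the matching Gaussian one. An independent Gaussian summand may be included, by splitting it into arbitrarily small pieces.

**Lemma 2 (Planted law).** *Fix a number of users. Their joint law with $y$ is within $o(1)$, in total variation, of the following law. Labels and profiles are drawn as before. All list entries are distinct uniformly random nodes. Given these, the $y_u$ are independent, with mean $\gamma Y$ on the list of a user labeled $Y$ and mean zero elsewhere.*

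*Proof.* Let $\bar y$ be the average retained label. Relative to uniform $y$ and uniform lists, each list entry contributes a density factor $(1+\gamma Yy_u)/(1+\gamma Y\bar y)$. Without repeated entries, the product of the numerators is the planted density, up to a factor $1+o(1)$. The densities are bounded, repeats have probability $O(1/N)$, and $\bar y\to0$ in probability. ∎

Each learner constructed below stores i.i.d. data at the nodes, conditionally on at most one global index. By the law of large numbers for bounded V-statistics, its test accuracy converges in probability to its value under the planted law. We therefore analyze all constructions under that law.

### A.2 Proof of Theorem 1

**(i)** Let $p_\pm$ be the two profile densities. Their minimum has integral $2e_0$. The attacker draws $x'$ from $\min(p_+,p_-)/(2e_0)$ and outputs the model's answer on $(x',S)$.

Given the retained data, the deleted user is independent of $f^0$. Since $p_Y\ge\min(p_+,p_-)$,

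$$
\mathbb P[f^0(x,S)\ne Y]\ \ge\ 2e_0\,\mathbb P[f^0(x',S)\ne Y].
$$

The left side is at most $e_0(1-\eta)+o(1)$. Lemma 1 completes the proof.

**(ii)** *Construction.* The learner stores $M$ tables $t^1,\dots,t^M\in\{\pm1\}^V$. For a uniform index $J$, which it does not store, it sets $t^J=y$. The other tables are independent and uniform. Put

$$
L_j^\sigma(S)=\prod_{i=1}^D\big(1+\sigma\gamma\,t^j_{u_i}\big),\qquad \sigma\in\{\pm1\}.
$$

If $\max_{j,\sigma}L_j^\sigma\ge\tau$, the model outputs the sign $\sigma$ of a maximizer. Otherwise it outputs $\operatorname{sign}\xi$.

*Parameters.* Let $L=L_J^Y$. Its logarithm is a sum of $D$ i.i.d. terms, equal to $\log(1\pm g)$ with probabilities $(1\pm g)/2$. So $\log L$ has mean at least $\kappa^2/2$ and standard deviation of order $\kappa$. By Berry–Esseen,

$$
\mathbb P[\log L\in I]\le C(|I|+1)/\kappa\qquad\text{for every interval }I.\tag{1}
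$$

Let $\tau$ be the largest value with $\mathbb P[L\ge\tau]\ge\eta+2/(e_0\kappa)$, and set $M=\lfloor\tau/\kappa\rfloor$. By maximality,

$$
\mathbb P[L>\tau]<\eta+2/(e_0\kappa).\tag{2}
$$

For large $\kappa$, Chebyshev's inequality gives $\log\tau=\mathbb E\log L+O_\eta(\kappa)$. In particular $M\ge\tau/(2\kappa)\ge1$.

*Accuracy.* For $j\ne J$, each $L_j^\sigma$ has mean $1$. Also $\mathbb EL_J^{-Y}=(1-\gamma^2)^D\le1$. By Markov's inequality, some pair $(j,\sigma)\ne(J,Y)$ reaches $\tau$ with probability at most $2M/\tau\le2/\kappa$.

Outside that event, an error requires both $L<\tau$ and $\operatorname{sign}\xi\ne Y$. These two events are independent. The error is therefore at most

$$
2/\kappa+e_0\,\mathbb P[L<\tau]\le e_0(1-\eta)=1-a.
$$

*Leakage.* The set $S$ and the table entries outside $S$ are independent of $Y$ and of the entries on $S$. Only the $M\times D$ array of entries on $S$ matters.

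Let $\mathbb E_0$ denote expectation for a uniform array. Given $Y=\sigma$, the array has density $M^{-1}\sum_jL_j^\sigma$ relative to the uniform law. Hence

$$
2a_{\rm rec}-1\le\tfrac12\,\mathbb E_0\Big|\frac1M\sum_j(L_j^+-L_j^-)\Big|.
$$

Split each $L_j^\sigma$ according to whether it exceeds $\tau'=M/\kappa^2$. The large parts contribute at most

$$
\tfrac12\sum_\sigma\mathbb E_0\big[L_1^\sigma\mathbf 1\{L_1^\sigma>\tau'\}\big]=\mathbb P[L>\tau'].
$$

The differences of the small parts are independent across $j$. They have mean zero by symmetry and second moment at most $2\tau'$. They contribute at most $\frac12\sqrt{2\tau'/M}\le1/\kappa$.

Finally, $\tau'\ge\tau/(2\kappa^3)$. By (1) and (2), $\mathbb P[L>\tau']\le\eta+C\log\kappa/\kappa$.

**(iii)** On each query the model tosses a fresh coin. With probability $p$ it outputs the sign of $\gamma\sum_iy_{u_i}$, and otherwise it outputs $\operatorname{sign}\xi$. By Hoeffding's inequality, the first rule has error at most $e^{-\kappa^2/2}$. Set

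$$
p=\frac{\eta}{1-e^{-\kappa^2/2}/e_0}.
$$

For large $\kappa$ we have $p\le\min\{1,\eta(1+C/\kappa)\}$, and the model's error is at most $e_0(1-\eta)$.

With probability at least $1-qp$, none of the $q$ coins selects the graph rule. Conditional on this event, the attacker's view is independent of $Y$. Thus $2a_{\rm rec}-1\le qp$. ∎

### A.3 A gradient from hybrid friend lists

In this subsection and the next, constants depend only on a lower bound on $1-g$. For functions on $V$, write $\langle\phi,\psi\rangle=N^{-1}\sum_u\phi(u)\psi(u)$, with associated norm $\|\cdot\|$, and $\bar m=\langle m,1\rangle$.

For $m:V\to[-g,g]$, let $Q^m_\sigma(u)\propto1+\sigma m(u)$. An *$m$-user* has the usual label and profile, and a list drawn from $Q^m_Y$.

Fix the retained data and $f=f^0$. Let $\theta=\gamma y$, except that $\theta=0$ on $|\sum_uy_u|$ nodes of the majority label. Then $\bar\theta=0$. Real users and $\theta$-users differ by $O(D|\bar y|)$ in total variation. We use a bounded number of users, so at a cost of $o(1)$ we treat them all as $\theta$-users.

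For a model $h$, define

$$
A_h(m)=\mathbb E[Yh(x,S)]\ \text{ for an $m$-user},\qquad \Delta_h(m)=A_h(\theta)-A_h(m).
$$

We shuffle each list before submitting it. This leaves $A_h$ unchanged and makes the mean response symmetric in the list entries.

Take an anchor $(Y,x,(w_1,\dots,w_D))$. For each $j$, draw fresh independent nodes $z^j_j,\dots,z^j_D$ from $Q^m_Y$. Define a random function on $V$ by

$$
G_h(u)=\sum_{j=1}^D\Big[h\big(x;\,w_{<j},\,u,\,z^j_{>j}\big)-h\big(x;\,w_{<j},\,z^j_j,\,z^j_{>j}\big)\Big].
$$

Each distinct evaluation uses fresh model randomness and is then cached.

**Lemma 3 (Hybrid gradient).** $\ \mathbb E\langle G_h,\theta-m\rangle=\Delta_h(m)$ *and* $\mathbb E\|G_h\|^2\le CD$.

*Proof.* Let $H_j(u)$ be the conditional mean of the $j$th summand given the anchor. It depends only on $(Y,x,w_{<j})$. It is centered under $Q_Y^m$, so $\langle H_j,1+Ym\rangle=0$.

The node $w_j$ has density $1+Y\theta$ relative to the uniform law. Therefore

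$$
\mathbb E[\,YH_j(w_j)\mid Y,x,w_{<j}]=Y\langle H_j,1+Y\theta\rangle=\langle H_j,\theta-m\rangle.
$$

The expectation of the left side is the change in $\mathbb E[Yh]$ when the $j$th simulated friend is replaced by a real one. Summing over $j$ telescopes to $\Delta_h(m)$.

For the norm, fix $(Y,x,w_{<j})$ and fill the remaining $D-j+1$ slots independently from $Q^m_Y$. The mean response is symmetric in those slots and has variance at most $1$. Its centered projections on the single slots are orthogonal, and each is a copy of $H_j$. Hence $\operatorname{Var}_{Q^m_Y}H_j\le1/(D-j+1)$.

The uniform law is at most $\frac{1+g}{1-g}Q^m_Y$, so

$$
\Big\|\sum_jH_j\Big\|\le C\sum_j(D-j+1)^{-1/2}\le C\sqrt D.
$$

Given the anchor, the $D$ summands of $G_h(u)$ are independent and bounded by $2$. Their fluctuations add at most $4D$ to $\mathbb E\|G_h\|^2$. ∎

### A.4 Proof of Theorem 2(i)

**The attack.** Let $\delta$ be a small constant multiple of $\varepsilon$. Set

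$$
\alpha=\frac{\delta^3}{3D},\qquad K=\Big\lceil\frac{\gamma^2D}{\delta^6}\Big\rceil,\qquad n=\Big\lceil\frac{D^2}{\delta^3}\Big\rceil,\qquad m_1\equiv0.
$$

Round $t=1,\dots,K$ uses two fresh anchors.

1. Let $\hat m_t$ be the average of $m_t$ over $n$ independent uniform nodes. Define the model
$$b_t(S)=\operatorname{sign}\Big(\sum_i\operatorname{artanh}m_t(u_i)-D\operatorname{artanh}\hat m_t\Big).$$
2. For $h\in\{f,b_t\}$, form $G_h$ at $m_t$ from the first anchor.
3. For the same two models, let $\hat\Delta_h$ be the value of $Yh$ on the second anchor minus its value on a simulated $m_t$-user.
4. With clipping to $[-g,g]$ applied pointwise, set
$$F_t=\hat\Delta_fG_f+\hat\Delta_{b_t}G_{b_t}-D\hat m_t,\qquad m_{t+1}=\operatorname{clip}(m_t+\alpha F_t).$$

Finally, choose $t$ uniformly from $\{1,\dots,K\}$ and output $b_t(S)$ on the deleted user's list.

**Convergence.** Put

$$
Z_t=\Delta_f(m_t)^2+\Delta_{b_t}(m_t)^2+D\bar m_t^{\,2}.
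$$

Given $m_t$ and $\hat m_t$, the estimate $\hat\Delta_h$ is unbiased, bounded by $2$, and independent of $G_h$. Also $\langle1,\theta-m_t\rangle=-\bar m_t$. Lemma 3 gives

$$
\mathbb E\langle F_t,\theta-m_t\rangle=\mathbb EZ_t,\qquad \mathbb E\|F_t\|^2\le CD+3D^2\,\mathbb E\bar m_t^{\,2}.
$$

Clipping does not increase the distance to $\theta$. Since $3\alpha D\le1$,

$$
\mathbb E\|\theta-m_{t+1}\|^2\le\mathbb E\|\theta-m_t\|^2-\alpha\,\mathbb EZ_t+C\alpha^2D.
$$

Summing and using $\|\theta\|\le g$,

$$
\frac1K\sum_t\mathbb EZ_t\le\frac{g^2}{\alpha K}+C\alpha D\le C\delta^3.
$$

By Markov's and Chebyshev's inequalities, the chosen round satisfies the following with probability at least $1-C\delta$. We drop the index $t$:

$$
|\Delta_f(m)|\le\delta,\qquad|\Delta_b(m)|\le\delta,\qquad\sqrt D\,|\bar m|\le\delta,\qquad D|\hat m-\bar m|\le\delta.\tag{3}
$$

**From scores to the frontier.** Assume (3), and center the scores:

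$$
m'=\frac{g}{g+|\bar m|}(m-\bar m).
$$

The law $\pi$ of $m'(u)$ at a uniform node has mean zero and is supported in $[-g,g]$. The Bayes accuracies for $m'$-users, with and without the profile, are $T(\pi)$ and $R(\pi)$.

Relative to the uniform law, $Q^m_\sigma$ has density $1+\sigma(m-\bar m)/(1+\sigma\bar m)$. The density of $Q^{m'}_\sigma$ is $1+\sigma m'\ge1-g$. These differ pointwise by at most $C|\bar m|$, so their relative entropy is at most $C\bar m^2$. By Pinsker's inequality, $m$-users and $m'$-users are within $C\sqrt D|\bar m|\le C\delta$ in total variation. Therefore

$$
2T(\pi)-1\ \ge\ A_f(m')\ \ge\ A_f(m)-C\delta\ \ge\ A_f(\theta)-C\delta.
$$

The learner is $a$-accurate. Outside an event of probability $o(1)$, it follows that $T(\pi)\ge a-C\delta$, and hence $R(\pi)\ge\Psi(a-C\delta)$.

For $m$-users, half the log-likelihood ratio of a list is

$$
\sum_i\operatorname{artanh}m(u_i)-D\operatorname{artanh}\bar m.
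$$

By (3), the statistic defining $b$ differs from this by at most $C\delta$. So $b$ can disagree with the Bayes rule only where the posterior mean of $Y$ has magnitude at most $C\delta$. Consequently

$$
A_b(\theta)\ \ge\ A_b(m)-\delta\ \ge\ 2R(\pi)-1-C\delta.
$$

Given the retained data and $f^0$, the deleted user is independent of all the rounds. The attack therefore has accuracy at least $\Psi(a-C\delta)-C\delta-o(1)$ against $f^0$.

**Resources.** There are $2K$ anchors. The attacker never tabulates $m_t$. It stores the sampled lists and evaluates $m_1(u),\dots,m_t(u)$ in order, only when needed. This costs $O(KD)$ queries per node. Evaluating $G_{b_t}(u)$ needs only $m_t(u)$ and cached scores. Because the model is stateless, delaying queries in this way does not change the law of the attack.

To sample from $Q^m_\sigma$, draw a uniform node and accept it with probability $(1+\sigma m(u))/2$. This takes at most $2/(1-g)$ trials in expectation. Each round thus evaluates scores at $O(D^2+n)$ nodes in expectation.

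The expected number of queries is $O(K^2D^3\delta^{-3})$. Stopping at $1/\delta$ times this bound loses at most $\delta$ in accuracy. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 2(ii)

Let $\pi$ attain $\Psi(a)$. At each retained node, the learner independently stores a score

$$
m_u\sim\big(1+y_u\,m/\gamma\big)\,\pi(dm).
$$

This is a probability law because $\pi$ has mean zero and $|m|\le g$. The model is

$$
f^0(x,S)=\operatorname{sign}\Big(s\xi+\sum_i\operatorname{artanh}m_{u_i}\Big).
$$

Under the planted law, a friend's label has mean $\gamma Y$, so its score has law $(1+Ym)\pi(dm)$. The model is the Bayes rule of Definition 1 and has limiting accuracy $T(\pi)\ge a$.

Fix $\lambda\in[0,\frac12]$. The mechanism runs the learner with one change. With probability $\lambda$, it draws the scores of all the deleted user's friends using $-y_u$ in place of $y_u$. This affects at most $D$ nodes, so the limiting accuracy is unchanged.

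Let $\mathsf P_Y$ be the law of the $D$ scores in Definition 1, and put $r=\mathrm{TV}(\mathsf P_+,\mathsf P_-)=2\Psi(a)-1$. Given $Y$, the scores on $S$ have law $\mathsf P_Y$ in $f^0$. In $f^1$ they have law $(1-\lambda)\mathsf P_Y+\lambda\mathsf P_{-Y}$.

Under the planted law, the list, the anchors and the other scores are jointly independent of $Y$ and these scores. Their law is the same in both models. Even with white-box access, therefore,

$$
\mathrm{Adv}_{\rm MIA}\le\lambda r+o(1),\qquad a_{\rm rec}\le\tfrac12+\tfrac12(1-2\lambda)r+o(1)=\Psi(a)-\lambda r+o(1).
$$

Choose $\lambda$ with $\lambda r=t$. ∎

### A.6 Proof of Proposition 1

For an admissible $\pi$, put

$$
w=\int m^2\,d\pi,\qquad v=Dw,\qquad\Lambda=\sum_i\operatorname{artanh}m_i,\qquad W=\tanh\Lambda.
$$

Then $W$ is the posterior mean of $Y$ given the scores, and $2R(\pi)-1=\mathbb E|W|$.

Since $\operatorname{artanh}m=m+O(|m|^3)$ and $\pi$ has mean zero, each term $Y\operatorname{artanh}m_i$ satisfies the following, conditionally on $Y$:

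$$
\text{mean }=w(1+O(g)),\qquad\text{variance }=w(1+O(g)),\qquad\text{magnitude }=O(g).\tag{4}
$$

We also use the family $\pi_p=(1-p)\delta_0+p\,\pi_{\max}$. By continuity, some $p\in[0,1]$ gives $T(\pi_p)=a$. Fix that $p$.

**(i)** Given $W$, the Bayes accuracy after also seeing the profile is

$$
\psi(W)=\tfrac{1+W}2\,\Phi(s+\Lambda/s)+\tfrac{1-W}2\,\Phi(s-\Lambda/s).
$$

This function is even, and

$$
\psi'(W)=\tfrac12\big[\Phi(s+\Lambda/s)-\Phi(s-\Lambda/s)\big].
$$

The ratio $\psi'(W)/W$ is continuous and positive on $(0,1)$, with positive finite limits at both ends. Thus $T(\pi)-\Phi(s)\asymp\mathbb EW^2$.

Next, $W^2\asymp1-\sqrt{1-W^2}$ and $\mathbb E\sqrt{1-W^2}=\big(\int\sqrt{1-m^2}\,d\pi\big)^D$. It follows that

$$
T(\pi)-\Phi(s)\ \asymp\ \mathbb EW^2\ \asymp\ \min\{1,v\}.\tag{5}
$$

For the lower bound, suppose $T(\pi)\ge a$. If $v\ge1$, then $\mathbb E|W|\ge\mathbb EW^2\gtrsim1$, which suffices. If $v<1$, expanding the fourth moment with (4) gives $\mathbb EW^4\le\mathbb E\Lambda^4\lesssim v^2+g^2v$. By Hölder's inequality,

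$$
\mathbb E|W|\ \ge\ \frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ \gtrsim\ \frac v{\sqrt{v+g^2}}\ \gtrsim\ \frac\eta{\sqrt{\eta+g^2}}.
$$

The last step uses $v\gtrsim\eta$, from (5).

For the upper bound, take $\pi_p$. By (5) and Cauchy–Schwarz, $\mathbb E|W|\lesssim\sqrt\eta$. Subadditivity of total variation also gives

$$
\mathbb E|W|\le\min\{1,Dpg\}=\min\{1,v/g\}\lesssim\eta/g.
$$

Finally, $\min\{\sqrt\eta,\eta/g\}\asymp\eta/\sqrt{\eta+g^2}$.

**(ii)** We may assume that $g$ is small in terms of $s$ and $a$. The two Bayes rules are $\operatorname{sign}\Lambda$ and $\operatorname{sign}(s\xi+\Lambda)$. By (4) and Berry–Esseen,

$$
R(\pi)=\Phi(\sqrt v)+O\big(g+g/\sqrt v\big),\qquad T(\pi)=\Phi\big(\sqrt{s^2+v}\big)+O_s(g).
$$

Let $v_*=\Phi^{-1}(a)^2-s^2>0$. If $T(\pi)\ge a$, then $v\ge v_*-O(g)$, so $R(\pi)\ge\Phi(\sqrt{v_*})-O(g)$. For $\pi_p$ we have $v=v_*+O(g)$, which gives the matching upper bound. ∎

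### A.7 Scope and extensions not proved here

The floors are averages over users of degree $D$, not guarantees for each user. They concern two labels and stateless models. The upper bounds assume that neither the attacker nor the auditor can read the retained data.

Theorem 2 needs accuracy with high probability over training. A learner required only to be accurate on average could toss one coin and usually serve the profile-only rule.

We have not optimized the numbers of anchors and queries, and the decoy model has size exponential in $\kappa^2$. We do not determine the frontier for a small positive number of anchors. In particular, it is open whether one anchor, such as the attacker's own record, already forces an advantage of order $\sqrt\eta$ when $\gamma^2\le\eta$.
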